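# Sparse Subspace Clustering by Orthogonal Matching Pursuit Is Consistent up to Codimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sparse subspace clustering usually assert that the affinity is subspace preserving. This property does not imply a correct clustering, and it can fail when the subspaces intersect. You, Robinson and Vidal nevertheless observed that the accuracy of sparse subspace clustering by orthogonal matching pursuit (SSC-OMP) appears to tend to 100% on five 6-dimensional subspaces of $\mathbb R^9$. We prove this and determine how far it extends. For random points on generic subspaces of a fixed dimension $d\ge4$ in $\mathbb R^D$, the unmodified algorithm, including its spectral step, is consistent if and only if $d\le D-2$. It succeeds even with polynomially many false connections of weight close to one. For hyperplanes the affinity still determines the clusters, but localized eigenvectors cause the spectral step to put almost all points in one group.

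## 1. Introduction

Images of a face under changing light, and trajectories of points on a rigid body, lie near a linear subspace. Data from several faces or bodies therefore lie near a union of subspaces. Given $N$ points from $n$ unknown subspaces of $\mathbb R^D$, *subspace clustering* asks which points share a subspace.

**Sparse Methods.** Sparse subspace clustering (SSC) [1] writes each point as a sparse combination of the others and applies spectral clustering to the coefficients. SSC-OMP [2, 3] finds the coefficients greedily, which makes large data sets tractable. The theory of both methods centers on the *subspace-preserving* property, meaning that no coefficient joins different subspaces [1–6]. For random subspaces of dimension $d$, You, Robinson and Vidal [3] prove it when $d$ is a small fraction of $D$.

Their synthetic experiment has $d=6$ and $D=9$, far outside this range. It shows false connections and weak connectivity, yet the accuracy seems to become arbitrarily good as $N$ grows. This leaves open the basic question of when the algorithm returns the right clusters.

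**Paper Contributions.** We answer this question for noiseless random data on fixed generic subspaces with $d\ge4$, and any budget of at least three iterations. The sampling densities need not be uniform.

1. If $d\le D-2$, SSC-OMP is **consistent**: the fraction of misclassified points vanishes at a polynomial rate.
2. This holds **without subspace preservation**, which fails at polynomially many points once $2d\ge D+2$.
3. The condition is **sharp**. If $d=D-1$, the algorithm puts $N-o(N)$ points in one group, although every sufficiently light balanced cut of its graph is almost correct.

**Related work.** Nasihatkon and Hartley [7] showed that a subspace-preserving SSC graph can split a cluster. Wang, Wang and Singh [8] repair this with a merging step, assuming that there are no false connections. Tschannen and Bölcskei [5] exclude false connections for noisy SSC-OMP and count true ones. Clustering guarantees are known for other neighbor rules [9, 10]. The results closest to ours analyze spectral methods in the presence of false connections, for thresholded inner products [11] and for neighborhood graphs on intersecting manifolds [12, 13]. We know of no such result for the SSC-OMP affinity.

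## 2. SSC by Orthogonal Matching Pursuit

Let $\mathcal X$ be a set of $N$ unit vectors. The *run* of $v\in\mathcal X$ starts from $q_0=v$. Step $t$ selects the *atom* $z_t\in\mathcal X\setminus\{v\}$ that maximizes $|\langle z_t,q_{t-1}\rangle|$. The residual $q_t$ is the component of $v$ orthogonal to $z_1,\dots,z_t$, and $w_t=q_t/\|q_t\|$ is its direction. The run stops at the first $T$ with $q_T=0$ or $T=k_{\max}$, and gives
$$v=\alpha_1z_1+\dots+\alpha_Tz_T+q_T .$$

We draw an edge $v\to z_t(v)$ of weight $|\alpha_t(v)|$. The affinity of two points is the total weight of the edges between them, and $\deg v$ is the total affinity at $v$. For $f:\mathcal X\to\mathbb R$ put
$$\mathcal E(f)=\sum_v\sum_t|\alpha_t(v)|\,\big(f(v)-f(z_t(v))\big)^2,\qquad \|f\|^2=\sum_v\deg(v)f(v)^2 .$$
The eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ of $\mathcal E$ relative to $\|\cdot\|^2$ are those of the normalized Laplacian.

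Let $f_1,\dots,f_n$ be orthogonal eigenfunctions for $\lambda_1,\dots,\lambda_n$, with $\|f_j\|^2=N$. SSC-OMP outputs an optimal $k$-means partition of the vectors $\Phi(v)=(f_1(v),\dots,f_n(v))$ into $n$ groups. This is normalized spectral clustering in the form of Shi and Malik [14].

## 3. Theoretical Analysis of SSC-OMP

All proofs are in the appendices.

### 3.1. Random Model with Intersecting Subspaces

Fix $n\ge2$, $4\le d<D$ and $k_{\max}\ge3$. Fix $d$-dimensional subspaces $S_1,\dots,S_n$ with
$$\dim(S_i\cap S_k)=\max(0,2d-D)\qquad(i\ne k).$$
Uniformly random subspaces satisfy this almost surely. So do any two distinct $d$-dimensional subspaces, if the ambient space is taken to be their sum.

We identify a unit vector with its negative, measure distances by angle, and write $\Sigma_i$ for the unit sphere of $S_i$. The data points are independent. The cluster $\mathcal X^i$ consists of $N_i\ge cN$ points drawn from a fixed density on $\Sigma_i$ that is bounded above and below by positive constants. Put
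$$m=D-d,\qquad h=N^{-1/(d-1)},\qquad R=h\log N .$$
Thus $h$ is the typical distance to a nearest neighbor.

The positive constants $c,C$ do not depend on $N$ and may change from line to line. We write $A\lesssim B$ for $A\le(\log N)^CB$. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$. *With overwhelming probability* (w.o.p.) means with probability $1-N^{-\omega(1)}$.

Let $Z$ be the set of unit vectors within $R$ of two different subspaces. Heavy false connections occur there.

**Lemma 1.** *Let $2d\ge D+2$ and $i\neq k$. W.o.p. there are $cNh^m$ vertex-disjoint paths $x\to a\to a'\to x'$ of first-step edges in $Z$, with $x,a\in\mathcal X^i$ and $a',x'\in\mathcal X^k$. Each of these points is at distance at least $ch$ from all other data points.*

Call two points *close* if their distance is at most $R$. The next definition and lemma control all runs, including those that leave their subspace. Here $\kappa$ is a small constant and $C_0\ge10$ a large one.

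**Definition 1.** A close pair $\{x,y\}$ *aims at* $u$ if both points are at distance at least $\kappa/2$ from $u$, and the volume $\|x\wedge y\wedge u\|$ is at most $C_0R^2$.

**Lemma 2.** *W.o.p. every run has the following properties.*

*(a) The atom $z_1$ is the nearest neighbor of $v$ and is close to it. Later atoms are at distance at least $\kappa$ from $z_1$. Also $|\alpha_1|=1+O(R)$, and $|\alpha_s|\le C\|q_t\|$ for $s>t$.*

*(b) If $w_{t-1}$ lies in one of the subspaces, then $\angle(z_t,w_{t-1})\le R$ and $|\alpha_t|\ge\|q_{t-1}\|/2$.*

*(c) If $z_t\in Z$, then $\angle(z_t,w_{t-1})\le CR$.*

*(d) For some $t\ge2$ we have $|\alpha_t|\ge \min(\kappa\|q_1\|/D,\,R^2)$, and either $z_t\notin Z$ or $\{v,z_1\}$ aims at $z_t$. If $v$ and $z_1$ share a subspace, then $t=2$ works and $\{v,z_1\}$ aims at $z_2$.*

We write $\phi(v)=z_t$ for the smallest $t$ in (d).

### 3.2. Subspaces of Codimension at Least Two

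First-step edges have weight about 1, and all others have weight $O(R)$. Relabeling a few points so that no first-step edge is cut therefore saves a factor of about $h$.

**Lemma 3.** *W.o.p. there is a partition $A_1,\dots,A_n$ of $\mathcal X$ with $|A_i\triangle\mathcal X^i|\lesssim Nh^m$ and $\mathcal E(1_{A_i})\lesssim Nh^{m+1}$.*

The main task is to bound $\lambda_{n+1}$ from below. Fix a small $\eta>0$ and put
$$\rho=h^{1+\eta},\qquad K=\lceil h^{-C_1\eta}\rceil,\qquad j_0=\lceil40/\eta\rceil,$$
where $C_1=C_1(d)$ is chosen in Appendix F. By decreasing $\eta$ we can make $K$ as small a power of $N$ as we need. We work with a subgraph of fairly heavy edges.

**Definition 2.** If $m\ge2$, let $\theta=h^{2+1/(d-2)}/K$. The directed graph $H$ contains every edge $v\to\phi(v)$. It also contains the *third edge* $v\to z_3$ whenever $v,z_1,z_2$ share a subspace, $\|q_2\|\ge2\theta$ and $z_3\notin Z$.

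If $m=1$, let $\theta=h/K$. Then $H$ consists of the edges $v\to z_2$ for which $v,z_1,z_2$ share a subspace and $\|q_1\|\ge2\theta$.

**Definition 3.** A data point is *exposed* if at most one other lies within $8\rho$ of it, and *crowded* otherwise. Let $\Gamma_j(v)$ be the first $j$ vertices of a breadth-first search from $v$ in $H$, or all reachable vertices if there are fewer. An exposed point $v$ is *anchored* if $|\Gamma_K(v)|=K$ and at least half of $\Gamma_K(v)$ is exposed.

**Lemma 4.** *W.h.p. the following hold.*

*(a) Every edge of $H$ has weight at least $\theta$.*

*(b) At most $N^{1-\eta/2}$ points are crowded. For $j\in\{j_0,K\}$, every $\Gamma_j(v)$ contains fewer than $j/2$ crowded points.*

*(c) If $m\ge2$, then $|\Gamma_K(v)|=K$ for every $v$.*

The next lemma turns this local information into a global inequality. A tight triple of points has two essentially random residual directions, so it acts as a random link between two distant points. If other points surround the triple, it can usually be resampled without affecting any other run.

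**Lemma 5.** *W.h.p. the following holds. If at least half of each $\mathcal X^i$ is anchored, there are sets $F_i\subset\mathcal X^i$ containing all the anchored points such that*
$$\sum_i\sum_{v\in F_i}f(v)^2\le CK^2\theta^{-1}\mathcal E(f)$$
*for every $f$ with mean zero on each $F_i$. If $m=1$, the sum defining $\mathcal E$ may be restricted to edges within clusters.*

Runs that leave their subspace can concentrate on a few atoms, so we have no good bound on in-degrees. A comparison suffices to handle the crowded points.

**Lemma 6.** *Let $\iota(x)$ count the edges of $H$ into $x$, and let $\iota^*(x)$ count those that start at exposed points. W.o.p. $\iota(x)\lesssim1+\iota^*(x)$ for every $x$.*

**Theorem 1.** *Let $d\le D-2$ and $\gamma>0$. W.h.p.*
$$\lambda_n\le h^{m+1-\gamma},\qquad\lambda_{n+1}\ge h^{2+\frac1{d-2}+\gamma},$$
*and the fraction of points that SSC-OMP misclassifies is at most*
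$$h^{\,m-1-\frac1{d-2}-\gamma}.$$
*This remains true if $k$-means is solved only to within a constant factor, or if the vectors $\Phi(v)$ are first normalized to unit length.*

For $d=6$ and $D=9$, the error is at most $N^{-7/20+o(1)}$, although Lemma 1 gives $cN^{2/5}$ false connections of weight close to one.

### 3.3. Hyperplanes

The lower bound in Theorem 1 cannot be raised to $h^2$, because two tight pairs that select each other are almost detached from the graph.

**Lemma 7.** *There is $\tau=\tau(d)>0$ such that, for every $m\ge1$ and every fixed $j$, w.h.p. $\lambda_j\le h^{2+\tau}$.*

For hyperplanes, separating the clusters requires a Rayleigh quotient of about $h^2$. The localized eigenfunctions therefore come first.

**Theorem 2.** *Let $d=D-1$.*

*(a) W.h.p. one group returned by SSC-OMP contains $N-o(N)$ points.*

*(b) Fix a sufficiently small $\gamma>0$. W.h.p. there are partitions into $n$ parts of size at least $\gamma N$ that cut total weight at most $Nh^{1+\gamma}$, and each of them misclassifies $o(N)$ points.*

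**Corollary 1.** *In the model of Section 3.1, the error rate of SSC-OMP tends to zero in probability if and only if $d\le D-2$.*

## 4. Relationships with Other Methods

**Subspace-Preserving Conditions.** For fixed dimensions and large $N$, the condition of [3, Theorem 3] requires $d<D/96$, as does its counterpart for basis pursuit [4]. Theorem 1 allows $d\le D-2$ and concerns the final labels. When $2d\ge D+2$, Lemma 1 rules out any argument for SSC-OMP that assumes the absence of false connections. On the other hand, the bounds in [3–5] are nonasymptotic and allow growing dimensions, which ours do not.

**Perturbation Arguments.** One usually compares the eigenfunctions with the true cluster indicators. For $m=2$, these have Rayleigh quotient at least $ch^2$ by Lemma 1, which exceeds $\lambda_{n+1}$ by Lemma 7. That comparison thus gives nothing, and the relabeling in Lemma 3 is needed.

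**Neighborhood Graphs.** Li and Gu [11] bound the error of thresholding for two subspaces, in a regime with $d\gg\log N$. Bungert and Slepčev [13] show that neighborhood graph Laplacians on intersecting manifolds of equal dimension decouple in the limit, except at intersections of codimension one. Their graphs are local and have growing degrees. The OMP graph has bounded out-degree, and all its edges after the first step are long. Its failure for hyperplanes comes from localized eigenfunctions.

**Other Results for SSC-OMP.** Weak connectivity was measured in [3] and has motivated variants of the algorithm [15, 16]. Lemma 7 identifies a cause of it. Theorem 1 shows that in our model it is asymptotically harmless when $m\ge2$.

## 5. Conclusion and Future Work

For generic subspaces of a fixed dimension $d\ge4$, SSC-OMP is consistent exactly when they are not hyperplanes. We do not claim that the error rate is optimal. Theorem 2(a) concerns exact $k$-means without row normalization, and part (b) suggests that a balanced partitioning step could handle hyperplanes. Noise, unequal dimensions and dimensions growing with $N$ are not covered.

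# Appendices

## A. Preliminaries

Let $P_i$ be the orthogonal projection onto $S_i$. When a nonzero vector is used as a location, we mean its direction.

**Cells.** Divide each $\Sigma_i$ into cells of diameter at most $h$ and measure comparable to $1/N$. Let $\mathcal G$ be the event that

- each cell holds at most $\log^2N$ points, and
- each ball of radius $R$ centered on $\Sigma_i$ contains cells holding at least two points of $\mathcal X^i$ in total.

By Chernoff's bound, $\mathcal G$ holds w.o.p. We work on $\mathcal G$ throughout.

**Revealing points.** Condition on the cell of every point, which determines $\mathcal G$. The points remain independent, with densities at most $CN$. If we reveal them adaptively, the next point falls in a set of measure $\mu$ determined by the past with probability at most $CN\mu$. To *inspect* a location is to reveal, one at a time, all points whose cells come within $2R$ of it. There are $\lesssim1$ of these, all within $3R$.

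Given $y$ and $u$, the pair $\{x,y\}$ can aim at $u$ only if $x$ is within $R$ of $y$ and within $CR^2$ of $\operatorname{span}(y,u)$. This set has measure at most $CR\,(R^2)^{d-2}$. Only $\lesssim1$ points $y$ lie near the cell of $x$. Hence, for $u$ already revealed,
$$\Pr\big(\text{the next point and an earlier one aim at }u\mid\text{past}\big)\lesssim h^{d-2}.\tag{1}$$

**Intersections.** A point of $\Sigma_i$ within a small distance $s$ of $S_k$ is within $Cs$ of $S_i\cap S_k$. So for $s\lesssim h$, such points are covered by $\lesssim h^{-(d-m-1)}=Nh^m$ balls of radius $R$. There are none if $m\ge d$.

**Poisson samples.** Suppose the sample sizes are replaced by independent Poisson variables with means $N_i$. They all equal their means with probability at least $cN^{-n/2}$. It therefore suffices to prove w.o.p. statements in this Poisson model.

## B. Proof of Lemma 1

Choose $cNh^m$ disjoint balls of radius $h$ centered on $\Sigma_i\cap\Sigma_k$. Put $\ell=h/20$. In each ball, mark the locations at distances $0,4\ell,6\ell,7\ell$ from the center along a geodesic of the intersection.

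Consider the event that the ball holds exactly four points, one within $\ell/10$ of each mark, the first two from $\mathcal X^i$ and the last two from $\mathcal X^k$. These points form the required path. In the Poisson model the events are independent and have probability at least $c$, so Chernoff's bound applies. ∎

## C. Proof of Lemma 2

Choose $\kappa$ so that $\max_j\|P_jw\|\ge2\kappa$ for all unit vectors $w\in\sum_jS_j$. A *probe* of $w$ is a direction $P_lw$, regarded as a point of $\Sigma_l$ only, such that
$$\|P_lw\|\ge\cos R\cdot\max_j\|P_jw\|.$$
For $z\in\Sigma_l$ we have $|\langle z,w\rangle|=\|P_lw\|\cos\angle(z,P_lw)$. So on $\mathcal G$, each atom $z_t$ is the point of some $\mathcal X^l\setminus\{v\}$ nearest to a probe $P_lw_{t-1}$. It is close to that probe, and $|\langle z_t,w_{t-1}\rangle|\ge\kappa$. In particular, a run can be computed with boundedly many inspections.

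(a) The first claim follows from $\mathcal G$. Since $w_{t-1}$ is orthogonal to the earlier atoms, $z_t$ is at distance at least $\kappa$ from their span. The Gram determinant of the atoms is thus at least $\kappa^{2D}$, and their matrix has least singular value at least $c$. So the final coefficients differ from those after step $t$ by at most $C\|q_t-q_T\|\le C\|q_t\|$. This gives both coefficient bounds.

(b) Some available point is close to $w_{t-1}$, so $z_t$ is too, and $\|q_t\|\le R\|q_{t-1}\|$. Taking the inner product of the expansion of $v$ with $w_{t-1}$ gives $\|q_{t-1}\|\le|\alpha_t|+C\|q_t\|$.

(c) Let $z_t\in S_l$ be within $R$ of $S_k$, where $k\ne l$. Put $w=w_{t-1}$ and $I=S_l\cap S_k$. Then $I\neq0$, so $S_l+S_k=\mathbb R^D$. The probe $P_lw$ is within $2R$ of $S_k$, so $\|P_lw-P_Iw\|\le CR$. By the definition of a probe,
$$\|P_kw-P_Iw\|^2=\|P_kw\|^2-\|P_Iw\|^2\le\frac{\|P_lw\|^2}{\cos^2R}-\|P_Iw\|^2\le CR^2 .$$
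Thus $w-P_Iw$ has projections of size $O(R)$ on two subspaces that span $\mathbb R^D$, and is itself $O(R)$. Hence $w$ is within $CR$ of $P_lw$, and so of $z_t$.

(d) If $v$ and $z_1$ share a subspace, use (b) and $\|v\wedge z_1\wedge z_2\|\le\|q_2\|\le R^2$. In general,
$$\sum_{t\ge2}|\alpha_t|\ge\|q_1-q_T\|\ge|\langle q_1,z_2\rangle|\ge\kappa\|q_1\|,$$
so one of these coefficients is at least $\kappa\|q_1\|/D$ in absolute value.

Suppose no atom outside $Z$ satisfies (d). Then this large coefficient belongs to an atom in $Z$. Let $s\ge2$ be the first index with $z_s\in Z$. By (c) and (a), all later coefficients and $\|q_T\|$ are at most $CR\|q_1\|$. So the large coefficient is $\alpha_s$, and $v=\alpha_1z_1+\alpha_sz_s+O(R^2)$. Hence $\{v,z_1\}$ aims at $z_s$ if $C_0$ is large enough. ∎

By (a), the total weight leaving each vertex is $1+O(R)$. Using $f(x)^2\le2f(v)^2+2(f(v)-f(x))^2$ on each edge $v\to x$, we obtain
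$$\tfrac12\sum_vf(v)^2\le\|f\|^2\le C\sum_vf(v)^2+2\mathcal E(f).\tag{2}$$

## D. Proof of Lemma 3

The *direction* of a linearly independent sequence $(x_0,\dots,x_t)$ of data points, $t\ge0$, is that of the component of $x_0$ orthogonal to $x_1,\dots,x_t$. Its probes are those of its direction. The sequence is a *chain* if each $x_s$ with $s\ge1$ is close to a probe of $(x_0,\dots,x_{s-1})$. A chain is *pure* if it lies in one subspace.

Every initial segment $(v,z_1,\dots,z_t)$ of a run with $q_t\neq0$ is a chain. Unlike runs, chains are not destroyed by adding data points. A probe has inner product at least $\kappa$ with the direction, and $x_0$ is within $2R$ of $x_1$. Therefore
$$\text{if }t\ge1,\text{ each probe of a chain is at distance at least }\kappa/2\text{ from all its points.}\tag{3}$$

**Lemma 8.** *W.o.p., also in the Poisson model, every ball of radius $R$ contains the directions of $\lesssim1$ pure chains, and there are $\lesssim Nh^m$ impure chains.*

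*Proof.* The probes of $w\in\Sigma_i$ are close to $w$. So in a pure chain, each point is within $2R$ of the preceding direction. For uniform points this requirement has probability at most $(CR^{d-1})^t$. It is rotation invariant, so conditionally on it the final direction is uniform.

As our densities are bounded, the expected number of pure chains $(x_0,\dots,x_t)$ with direction in a given ball of radius $2R$ is at most $\mu=(CNR^{d-1})^{t+1}\lesssim1$. The probability that there are $j$ disjoint ones is at most $\mu^j/j!$. So w.o.p., for all balls centered on a net, every disjoint family has size $\lesssim1$.

For $t=0$ this proves the first claim, and shows that every chain has $\lesssim1$ extensions. For larger $t$, by taking a maximal disjoint family, it suffices to show that each point lies on $\lesssim1$ pure chains $(x_0,\dots,x_t)$. If the point is $x_0$, we count extensions. If it is $x_s$ with $s\ge1$, the preceding segment has direction within $2R$ of it, and by induction on $t$ there are $\lesssim1$ such segments.

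Finally, an impure chain extends a pure one whose direction is within $2R$ of another subspace. By Appendix A, there are $\lesssim Nh^m$ of those. ∎

Call the components of the graph of first-step edges *blocks*. Edge lengths decrease along a directed path of such edges until it reaches a mutual pair. The distance from a fixed location to a random data point has density at most $Cs^{d-2}$ at $s\le R$. Integrating successively, the expected number of sequences of $\ell$ steps with decreasing lengths at most $R$ is at most $N(CNR^{d-1})^\ell/\ell!$. Taking $\ell=\lceil\log^dN\rceil$ shows that w.o.p. all blocks have diameter at most $R'=(2\ell+1)R\lesssim h$.

Assign each block to the cluster of one of its points. This defines $A_1,\dots,A_n$, and no first-step edge is cut.

Call $v\in\mathcal X^i$ *exceptional* if some pure chain starting at $v$ has direction within $R'+R$ of another subspace. By Lemma 8 there are $\lesssim Nh^m$ such points. If $v$ is not exceptional, Lemma 2(b) shows inductively that $v$ and all its atoms lie in $\mathcal X^i$, farther than $R'$ from the other subspaces. They then lie in $A_i$. So only exceptional points are relabeled or send a cut edge, and each cut edge has weight at most $CR$. ∎

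## E. Proof of Lemma 4

(a) The expected number of pairs at distance less than $h^2/\log N$ is $o(1)$. Now apply Lemma 2(b) and (d).

(b) A point is crowded with probability at most $CN\rho^{d-1}=CN^{-\eta}$, so Markov's inequality gives the first claim.

Compute $\Gamma_j(v)$ and inspect its vertices, revealing $\lesssim j$ points. Mark a point if, when revealed, it is within $16\rho$ of an earlier one. Each point is marked with conditional probability $\lesssim N^{-\eta}$. So the probability of at least $j/4$ marks is at most $N^{-\eta j/8}\le N^{-5}$.

Unmarked points are more than $16\rho$ apart. Each unmarked crowded vertex therefore has its own marked point within $8\rho$. The number of crowded vertices is thus at most twice the number of marks. A union bound over $v$ finishes the proof.

(c) If the claim fails, $H$ has a strongly connected set $A$ with $|A|<K$ and no outgoing edge.

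*Case 1: $A$ contains a point $u\in Z$.* Third edges do not end in $Z$, so $u=\phi(x)$ for some $x\in A$. By Lemma 2(d), $\{x,z_1(x)\}$ aims at $u$. Reveal $u$ first, and then the runs of the vertices in $\Gamma_K(u)$. By (1), an aiming pair appears with probability $\lesssim Kh^{d-2}$. The expected number of points in $Z$ is $\lesssim Nh^m$. So this case has probability $\lesssim Kh^{m-1}$, which tends to zero polynomially.

Now suppose that $A$ avoids $Z$. Each $x\in A$ then shares a subspace with $z_1(x)$, so $\phi(x)=z_2(x)$. This atom is within $R$ of that subspace and outside $Z$, so it lies in the subspace. The same holds for the ends of third edges. Choose $v$ on a cycle of $\phi$ in $A$.

*Case 2: $v$ has no third edge.* Then $(v,z_1,z_2)$ is a pure chain, and either its direction is within $2R$ of another subspace or $\|v\wedge z_1\wedge z_2\|<2\theta$. The expected number of chains of the first kind is $\lesssim Nh^m$. For the second kind, if $\angle(v,z_1)=s$, then $z_2$ is within $2R$ of $w_1$ and within $C\theta/s$ of $\operatorname{span}(v,z_1)$. The expected number is therefore at most
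$$CN^3\int_0^{2R}s^{d-2}\,R\,(\theta/s)^{d-2}\,ds\lesssim N(\theta/h^2)^{d-2}=NhK^{-(d-2)} .$$

Take a union bound over the three indices. Reveal these points first, and then follow $\phi$ for $K$ steps. The pair that closes the cycle aims at $v$. It contains neither $v$ nor $z_1$, so one of its points is revealed after the first three. By (1), this case has probability
$$\lesssim N\big(h^m+hK^{-(d-2)}\big)Kh^{d-2}\le Kh+K^{-1}.$$

*Case 3: $v$ has a third edge.* Then $(v,z_1,z_2,z_3)$ is a pure chain, and the expected number of these is $\lesssim N$. Fix the four indices and reveal these points. Run two walks, the first from the location $z_2$ and the second from $z_3$.

A step at location $u$ inspects $u$, and finds the data point $x$ nearest to $u$ and its nearest neighbor $y$. We stop if they do not share a subspace. Otherwise the next location is the component of $x$ orthogonal to $y$. If that location is within $10R$ of a point revealed before this step, the walk *collides* and stops. In the present case the walks follow $\phi$ inside $A$, so both collide within $K$ steps.

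In every step, at least one of $x,y$ is newly revealed. Indeed:

- The locations $v,z_2,z_3$ are nearly orthogonal, and $z_1$ is near $v$. So the neighbor of $z_2$ is new.
- The first walk inspects no location within $10R$ of $z_3$. So the neighbor of $z_3$ is new.
- Every later location is nearly orthogonal to the previous one and, as there was no collision, farther than $10R$ from all older points.

A collision therefore requires a new point to complete a pair aiming at one of $\lesssim K$ earlier points. By (1), each walk collides within $K$ steps with conditional probability $\lesssim K^2h^{d-2}$. This case has probability $\lesssim NK^4h^{2(d-2)}=K^4h^{d-3}$, which tends to zero polynomially since $d\ge4$. ∎

## F. Proof of Lemma 5

The argument combines sprinkling, as used for random graphs, with sampling by effective resistances [17].

**Gadgets.** Take a *site* $s\in\Sigma_i$ and a radius $r\ll h$. Its *core* and *interior* are the balls about $s$ in $\Sigma_i$ of radii $r/100$ and $r/3$. Fix $b=b(d)\ge3$ disjoint small balls in $\Sigma_i$, of radius $cr$ and centered at distance $r/2$ from $s$. Choose them so that the $r/100$-neighborhood of any point of $\Sigma_i$ at distance $r/2$ from $s$ contains two of them.

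The site is a *$k$-gadget* if the ambient ball $B(s,r)$ holds exactly $b+k$ data points, all from $\mathcal X^i$, with $k$ in the core and one in each small ball. This has probability comparable to $(Nr^{d-1})^{b+k}$.

For any location in $\Sigma_i$ outside the interior, two of the $b$ surrounding points are nearer than the whole core. Hence
$$\text{a step of OMP selects a core point only if it has a probe in the interior.}\tag{4}$$
A gadget is *idle* if no chain, other than a single point of its core, has a probe in its interior.

In this appendix $k=3$ and $r=h^{1+2\eta}$. If $m=1$, we consider only pure chains here. Choose sites so that all balls $B(s,r)$ are disjoint and each point of $\Sigma_i$ is within $Cr$ of a site of $\Sigma_i$. To do so, take maximal $C'r$-separated subsets of the $\Sigma_i$ with $C'$ large. By comparing volumes, each site can be moved by at most $C'r/4$ to clear the sites of the earlier subspaces.

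**Step 1: there are many idle gadgets.** Work in the Poisson model. Let $V\subset S_i$ be a subspace of dimension $d-2$. Let $U\subset\Sigma_i$ be a ball of radius $\kappa/8$ centered on $V$, and $\mathcal T$ its part within $\rho/8$ of $V$. Then $\mathcal T$ contains $B(s,r)\cap\Sigma_i$ for at least
$$c\rho^2r^{-(d-1)}=cNh^2\,h^{-2(d-2)\eta}$$
sites. It is covered by $CNh^2$ balls of radius $R$, so by Lemma 8 it contains only $\lesssim Nh^2$ probes. For impure chains this uses $m\ge2$.

Condition on all data except $\mathcal X^i\cap U$. Call one of these sites *free* if $B(s,r)\cap\Sigma_i$ contains no probe of a chain of conditioned points. W.o.p. at least half are free. The ball of a free site holds no point of another cluster, since its projection on $S_i$ would be such a probe. So free sites are gadgets independently, each with probability at least $h^{C\eta}$. By (3), all these gadgets are idle.

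Since $Nh^2\ge1/h$, we can apply Chernoff's bound and a union bound over a net of subspaces $V$. W.o.p., for all $i$ and all $u,u'\in\Sigma_i$,
$$\text{at least }Nh^{2+C\eta}\text{ idle gadgets }s\in\Sigma_i\text{ satisfy }|\langle s,u\rangle|,\,|\langle s,u'\rangle|\le\rho/4 .\tag{5}$$

**Step 2: conditioning.** Return to fixed sample sizes, without conditioning on cells. Reveal which points lie in which gadget cores, and the positions of all other points. As long as a chain of revealed points has a probe in the interior of a gadget with a hidden core, reveal that core.

This rule uses only revealed information. At the end, the hidden points are therefore independent, with densities comparable to uniform on their cores. All idle gadgets remain hidden, so we may assume that the count in (5) holds for hidden gadgets.

By (4), the edges of $H$ leaving revealed points end at revealed points, and agree with the edges computed from the revealed points alone. Let $\mathcal E^*(f)$ be the sum of $(f(v)-f(x))^2$ over these edges $v\to x$.

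Now interpret "exposed" and "anchored" with respect to the revealed points. No anchored point is lost, because core points are crowded. Let $F$ be the set of exposed points lying in $\Gamma_K(v)$ for some anchored $v$, and let $F_i=F\cap\mathcal X^i$. These sets are determined by the revealed information, and we may assume $|F_i|\ge N_i/2$.

Each $z\in F$ is joined to at least $K/2$ points of $F$ by undirected paths of fewer than $K$ revealed edges. Applying Cauchy–Schwarz along these paths and averaging gives
$$f(z)^2\le2K\mathcal E^*(f)+\frac4K\sum_Ff^2 .\tag{6}$$

**Step 3: random links.** Let $z\in F_i$. At most one other revealed point is within $8\rho$ of $z$, so no hidden point is within $7\rho$. Hence $z$ is the nearest data point throughout a half-ball of radius $3\rho$ about $z$ in $\Sigma_i$. Fix a ball $B(u_z,\rho)\cap\Sigma_i$ in this half-ball.

A hidden gadget $g$ of $\Sigma_i$ *links* distinct $z,z'\in F_i$ if its core points can be named $a,x,x'$ so that
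$$z_1(x)=z_1(x')=a,\qquad w_1(x)\in B(u_z,\rho),\qquad w_1(x')\in B(u_{z'},\rho).$$
This depends only on its own core, and at most one pair is linked. Put $Y_g(f)=(f(z)-f(z'))^2$ for that pair, and $Y_g=0$ if there is none.

A hidden gadget $s$ satisfying the inequalities in (5) for $u_z,u_{z'}$ links $z,z'$ with probability at least $c\rho^{2(d-2)}$. To see this, place $a$ within $r/400$ of $s$, and place $x,x'$ at distances between $r/400$ and $r/200$ from $a$. Take their directions from $a$ within $\rho/4$ of the projections of $\pm u_z$ and $\pm u_{z'}$ on $a^\perp$. If the signs are chosen so that these projections make a non-acute angle, then $a$ is the nearest neighbor of both points.

So each pair is linked an expected number of times at least $cNh^{2+C\eta}\rho^{2(d-2)}\ge h^{C_2\eta}/N$, where $C_2=C_2(d)$. For $f$ with mean zero on each $F_i$, summing over pairs gives
$$\sum_g\mathbb EY_g(f)\ge\beta\sum_Ff^2,\qquad\beta=ch^{C_2\eta}.$$
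Set $C_1=C_2+3$, so that $K\beta\ge h^{-\eta}$ and $\theta\ll r$.

**Step 4: concentration.** We use the matrix Chernoff bound [18]: if independent positive semidefinite matrices of order at most $N$ have norms at most $L$, and their expectations sum to the identity, then their sum has least eigenvalue at least $1/2$ with probability at least $1-Ne^{-1/(8L)}$.

On the functions with mean zero on each $F_i$, consider the quadratic form
$$Q=\beta K^2\mathcal E^*+\sum_g\mathbb EY_g .$$
By (6), $Y_g\le16Q/(K\beta)$. Use $Q$ as the inner product, modulo its kernel, and split the deterministic term into many equal summands. It follows that w.o.p., for all such $f$,
$$\frac\beta2\sum_Ff^2\le\frac12Q(f)\le\beta K^2\mathcal E^*(f)+\sum_gY_g(f).$$

A link is a path $z,x,a,x',z'$ within one cluster, whose edges have weight at least $cr\ge\theta$ by Lemma 2. Different gadgets use different edges, so $\sum_gY_g\le4\mathcal E/\theta$. Also $\mathcal E^*\le\mathcal E/\theta$ by Lemma 4(a). Since $1/\beta\le K$, the inequality follows. For $m=1$, all the edges used lie within clusters. ∎

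## G. Proof of Lemma 6

Divide $\bigcup_i\Sigma_i$ into boundedly many sets of diameter at most $\kappa/8$. It suffices to count edges starting in one such set $U_0$. Work in the Poisson model, and condition on the data outside the $\kappa/8$-neighborhood $U$ of $U_0$.

For $v\in U_0$ with a close nearest neighbor $y$, consider the run that selects $y$ first and afterwards uses only points outside $U$. On $\mathcal G$ this is the true run, by Lemma 2(a). Its edges are a function of $(v,y)$ alone. Fix a point $x$ outside $U$, and let $X$ and $X^*$ be the resulting contributions to $\iota(x)$ and $\iota^*(x)$.

Given that $y$ is the nearest neighbor of $v$, the point $v$ is exposed with probability at least $e^{-CN\rho^{d-1}}\ge1/2$. Integrating over $(v,y)$ gives $\mathbb EX\le2\mathbb EX^*$.

The contribution of a cell to either count depends only on the points within $R$ of it, and is at most the number of points in it. Truncating it at $\log^2N$ changes nothing on $\mathcal G$, and changes the expectations by $o(1)$. Split the cells into $\lesssim1$ classes, so that cells in a class are more than $3R$ apart and have independent contributions. Chernoff's bound in each class gives, w.o.p.,
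$$X\lesssim1+\mathbb EX,\qquad\mathbb EX^*\lesssim1+X^* .$$
A union bound over $x$ completes the proof. ∎

## H. Proof of Theorem 1

**Eigenvalues.** The functions $1_{A_i}$ of Lemma 3 are orthogonal, with squared norms comparable to $N$. Hence $\lambda_n\lesssim h^{m+1}$.

Let $V_j$ be the set of vertices from which an exposed point can be reached in at most $j$ steps of $H$. By Lemma 4, every exposed point is anchored, Lemma 5 applies, and $V_{j_0}=\mathcal X$. Each vertex of $V_j\setminus V_{j-1}$ has an edge into $V_{j-1}$, so
$$\sum_{V_j\setminus V_{j-1}}f^2\le\frac{2\mathcal E(f)}\theta+2\sum_{x\in V_{j-1}}\iota(x)f(x)^2 .$$
Since out-degrees in $H$ are at most two,
$$\sum_x\iota^*(x)f(x)^2\le\frac{2\mathcal E(f)}\theta+4\sum_{V_0}f^2 .$$
Lemma 6 now gives $\sum_{V_j}f^2\lesssim\sum_{V_{j-1}}f^2+\mathcal E(f)/\theta$. Iterate $j_0$ times, and apply Lemma 5 and (2). We get $\|f\|^2\lesssim K^2\mathcal E(f)/\theta$ on a space of codimension $n$. Therefore
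$$1/\lambda_{n+1}\lesssim K^3h^{-2-1/(d-2)} .$$

**Labels.** The rest is a standard argument; compare [19]. Put
$$\xi=\max_i\frac{\mathcal E(1_{A_i})}{N\lambda_{n+1}}\lesssim K^3h^{m-1-1/(d-2)} .$$
Each $1_{A_i}$ has squared distance at most $\xi N$ from the span of $f_1,\dots,f_n$. The span of the indicators also has dimension $n$, so each $f_j$ has squared distance at most $C\xi N$ from it. Thus there are $a_1,\dots,a_n\in\mathbb R^n$ with
$$\sum_i\sum_{v\in A_i}|\Phi(v)-a_i|^2\le C\xi N,\qquad\sum_i\frac{\|1_{A_i}\|^2}N\,a_ia_i^\top=\mathrm{Id}+o(1).$$
The second relation shows that the $a_i$ are nearly orthogonal, with lengths comparable to one. In particular they are at least $c$ apart.

A constant-factor $k$-means solution has cost at most $C\xi N$. So all but $C\xi N$ points $v\in A_i$ are assigned a center within $c/3$ of $a_i$. Each of these $n$ disjoint balls then contains exactly one center, and the output agrees with $(A_i)$ except at $C\xi N$ points. Lemma 3 and a small enough $\eta$ give the stated bounds.

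For normalized rows, apply the same argument using $\big|x/|x|-a/|a|\big|\le2|x-a|/|a|$. ∎

## I. Proof of Lemma 7

We use the 2-gadgets of Appendix F in $\Sigma_1$, now with $r=h^{1+\tau}$ and with all chains counted. A site is a gadget with probability comparable to $p=N^{-(b+2)\tau}$. Choose $\tau$ so small that $p^2/r$ is a positive power of $N$.

Fix two balls of radius $\kappa/10$ in $\Sigma_1$ with orthogonal centers. Take the sites in the first from a maximal $3r$-separated subset of $\Sigma_1$, and those in the second from a rotated copy of it. Call a pair $(s,s')$, one from each ball, *admissible* if $|\langle s,s'\rangle|\le r/100$. By averaging over the rotation, we can arrange that there are at least $cr^{1-2(d-1)}$ admissible pairs. Each site belongs to at most $Cr^{-(d-2)}$ of them.

An admissible pair is a *trap* if both sites are gadgets, and the direction $w_1$ of each of the four core points is within $r/10$ of the opposite site. Given that both are gadgets, this has probability comparable to $r^{2(d-2)}$. The expected number of traps is therefore comparable to $p^2/r$.

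Two different trap events with a common site are incompatible. For pairs without a common site, the multinomial formula shows that the joint probability is $1+o(1)$ times the product. By Chebyshev's inequality, w.h.p. there are at least $cp^2/r$ traps.

Call a trap *spoiled* if some other point selects one of its four core points. By (4), some chain avoiding both cores then has a probe in one of the two interiors. Given that both sites are gadgets, this last event is independent of the core positions. It also implies that one of the gadgets is not idle.

To count such gadgets in one of the two balls, enlarge the ball to radius $\kappa/8$. Condition on everything except the positions of the points of $\mathcal X^1$ inside it. By (3), a gadget that is not idle contains a probe of a chain of conditioned points. By Lemma 8, w.o.p. there are $\lesssim N$ such probes. Each site is a gadget with conditional probability at most $Cp$. So the expected number of gadgets that are not idle is $\lesssim Np$.

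By Chernoff's bound, w.o.p. each site has at most $Cpr^{-(d-2)}$ admissible partners that are gadgets. The expected number of spoiled traps is thus
$$\lesssim Np\cdot pr^{-(d-2)}\cdot r^{2(d-2)}=N^{-\tau}p^2/r .$$
Hence w.h.p. at least $j$ traps are unspoiled.

Each core point of a trap selects its partner and then a point of the opposite core. After that $\|q_2\|\le r^2$, so its other edges have weight at most $Cr^2$. The indicator $f$ of the four core points of an unspoiled trap therefore has $\mathcal E(f)\le Cr^2$ and $\|f\|^2\ge2$. These indicators have disjoint supports, so $\lambda_j\le Cr^2\le h^{2+\tau}$. ∎

## J. Proof of Theorem 2

**Most points are anchored.** For $k\neq i$, let $\nu_k$ be the unit normal of $S_i\cap S_k$ inside $S_i$. Reveal $v\in\mathcal X^i$, and suppose it is at distance at least $\sqrt h$ from these normals. We claim that
$$\Pr\big(z_1(v)\in\mathcal X^i\text{ and }|\Gamma_K(v)|<K\ \big|\ v\big)\lesssim1/K.\tag{7}$$

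Follow $H$ from $v$ for $K$ steps, revealing $\lesssim K$ points. Let $x,y\in\mathcal X^i$ be a close pair with $x$ revealed after $y$, and let $w$ be the direction of the component of $x$ orthogonal to $y$. Call the pair *bad* in each of the following cases.

1. Its distance is at most $3\theta$.
2. It aims at a point revealed before $x$.
3. The point $y$ is at distance at least $\sqrt h/2$ from the normals, and $w$ is within $4R$ of another subspace or within $2\sqrt h$ of a normal.

A new point creates these cases with probabilities $\lesssim K^{-(d-1)}$, $\lesssim Kh^{d-2}$ and $\lesssim\sqrt h$, respectively. For the third, note that $\nu_k$ has a component of length at least $c\sqrt h$ orthogonal to $y$. So $|\langle w,\nu_k\rangle|\le CR$ holds for a fraction at most $CR/\sqrt h$ of the directions $w\perp y$. A ball of radius $2\sqrt h$ holds a fraction at most $Ch^{(d-2)/2}$ of them. In total, a bad pair appears with probability $\lesssim1/K$.

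Suppose there is no bad pair and $z_1(v)\in\mathcal X^i$. Exchanging $x$ and $y$ moves $w$ by at most $R$. By induction, each successive second atom is farther than $R$ from the other subspaces and than $\sqrt h$ from the normals. So it lies in $\mathcal X^i$, as does its nearest neighbor, and the path in $H$ continues. The path cannot close a cycle, because the pair leading to the earliest revealed vertex of the cycle would be bad. This proves (7).

The expected numbers of points in $Z$ and within $\sqrt h$ of a normal are $\lesssim Nh$ and $O(Nh^{3/2})$, respectively. Now (7), Markov's inequality and Lemma 4(b) give two conclusions w.h.p. All but $N^{1-c}$ points are anchored. Moreover, $x$ and $a'$ are anchored in all but $o(Nh)$ of the paths of Lemma 1.

**Two inequalities.** For any $f$, let $\bar f_i$ be its mean on $F_i$. Subtracting $\bar f_i$ on $\mathcal X^i$ does not affect edges within clusters. So Lemma 5 gives
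$$\sum_i\sum_{F_i}(f-\bar f_i)^2\le CK^3h^{-1}\mathcal E(f).\tag{8}$$
Along each of the $cNh$ remaining paths of Lemma 1, write
$$\bar f_i-\bar f_k=(\bar f_i-f(x))+(f(x)-f(a'))+(f(a')-\bar f_k).$$
The paths are disjoint, and their edges have weight at least $1/2$. Squaring, summing and using (8) gives
$$N(\bar f_i-\bar f_k)^2\le CK^3h^{-2}\mathcal E(f).\tag{9}$$

**Part (b).** Lemma 3 provides such a partition. Given any such partition, apply (8) to the indicator of one part, with $\eta$ so small that $K^3h^\gamma\to0$. The part contains almost all or almost none of each cluster. There are $n$ parts of linear size and $n$ clusters, so they correspond one to one.

**Part (a).** Choose $\eta$ so that $K^3h^\tau\le h^{\tau/2}$, and put $F=\bigcup_iF_i$. By Lemma 7, (8) and (9), there is a bounded vector $a\in\mathbb R^n$ with
$$\sum_F|\Phi-a|^2\le N^{1-c}.$$
Also $|\mathcal X\setminus F|\le N^{1-c}$ and $\sum_{\mathcal X}|\Phi-a|^2\le CN$. By Cauchy–Schwarz, every group with at least $N/\log N$ points has its centroid within $N^{-c}$ of $a$.

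Suppose an optimal $k$-means partition has two such groups. Merging them raises the cost by at most $N^{1-c}$ and leaves at most $n-1$ centers. Take a unit vector $e\in\mathbb R^n$ orthogonal to these centers, and put $f=\langle e,\Phi\rangle$. Then $\|f\|^2=N$ and $\mathcal E(f)=o(N)$. By (2), the cost after merging is at least $\sum_vf(v)^2\ge cN$.

Consider the displacements of the vectors $\Phi(v)$ from their centers. They have length at most $C\sqrt N$, and those shorter than a small constant contribute at most half the cost. Sort the others by group, by dyadic length, and by which of boundedly many narrow cones contains them. One class carries cost at least $cN/\log N$.

Suppose its lengths lie in $[\ell,2\ell]$. Give this class a new center, displaced by $\ell$ along the axis of its cone. This removes a constant fraction of its cost. We again have at most $n$ groups, and the cost has changed by at most $N^{1-c}-cN/\log N<0$. This contradicts optimality, so all groups but one have fewer than $N/\log N$ points. ∎
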